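# Decontamination with Arbitrarily Many Classes: An Exact Condition on the Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent classification under unknown label noise is known to be possible when there are finitely many classes, the classes are jointly irreducible, and the noise matrix is recoverable. This work replaces recoverability by a necessary and sufficient condition and removes the bound on the number of classes. For a finite or countably infinite label set, a family of invertible noise matrices admits a consistent discrimination rule if and only if it has a geometric property that we call *weak stability*. A stronger form of the property gives consistency on any Polish label space. The results cover infinitely many classes with flip rates below one half, and real-valued labels with unknown monotone, median-preserving noise. For infinite recoverable matrices we find a sharp threshold: given lower bounds $c_j$ on the diagonal entries, a consistent rule exists exactly when $\liminf_j c_j>0$. Below this threshold, learning fails even on identifiable families.

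## 1 Introduction

This paper asks what a learner must know about label noise in order to classify consistently. Let $X$ be a feature and $Y$ its true label. The label space $\mathcal Y$ is a Polish space, such as a finite set, $\mathbb N$, or $\mathbb R^d$. The learner sees $n$ independent copies of $(X,\tilde Y)$, where, given $(X,Y)$, the noisy label $\tilde Y\in\mathcal Y$ is drawn from a distribution $T(Y)$. If $\eta(x)$ and $Q(x)$ are the laws of $Y$ and $\tilde Y$ given $X=x$, then

$$Q(x)=\eta(x)T:=\int T(y)\,\eta(x)(dy).\tag{1}$$

The kernel $T$ is unknown, apart from belonging to a given family $\mathcal T$. For countable labels we view it as a matrix with entries $T_{ij}=\Pr(\tilde Y=j\mid Y=i)$. Throughout, "countable" includes finite.

Blanchard and Scott (2014) construct a consistent rule when $\mathcal Y$ is finite, the classes are *jointly irreducible*, and $\mathcal T$ is the family of *recoverable* matrices. We keep joint irreducibility and improve their theorem in three ways.

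- For countable labels, we determine exactly which families of invertible kernels admit a consistent rule. Whenever one exists, the clean posterior $\eta(\cdot)$ can also be estimated, with almost sure convergence. To our knowledge the characterization is new even for two classes.
- For every Polish label space, we give a sufficient condition. We verify it for several nonparametric families on $\mathbb N$ and $\mathbb R^d$.
- We show that recoverability no longer suffices when there are infinitely many classes, and find exactly which lower bounds on the diagonal restore consistency.

The argument rests on an asymmetry. The data reveal the convex hull of the distributions $T(y)$ from the inside. The amount by which our estimate protrudes from this hull has a known bound, whereas the part still undiscovered shrinks at no known rate. Weak stability says that this one-sided information is enough to invert (1).

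### 1.1 Motivation

Species, named entities, and free-text answers form label sets with no natural bound, and new classes keep appearing as data accumulate. Ages, scores, and physical measurements are continuous labels, and their errors are often neither additive nor of known distribution. Neither situation is described by a finite noise matrix.

Infinite label sets also bring a new difficulty. A label may be rare in the data because its class is rare, or because its class is common and nearly always mislabeled. At every sample size, infinitely many labels remain for which the question is open.

### 1.2 Related Work

The closest works are Blanchard and Scott (2014) and Katz-Samuels et al. (2019). The latter identifies finitely many jointly irreducible distributions, up to permutation, from any mixing matrix of full column rank.

The simplex containing the noisy posteriors underlies the methods of Patrini et al. (2017), Li et al. (2021), and Bonnet-Guerrini et al. (2026), and we use the same object. Li et al. weaken the purity assumption on the classes, a direction not pursued here. Finite-sample guarantees under further assumptions are given by Reeve and Kabán (2019) and de Juan et al. (2026). All of these works treat finitely many classes. For continuous variables, we borrow the device of centering an error distribution at its median or mode from Hu and Schennach (2008), whose setting includes an instrumental variable.

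Topological criteria for consistent inference go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Our necessity proof adapts ideas from learning languages from positive examples (Gold, 1967): locking sequences (Blum and Blum, 1975), tell-tale sets (Angluin, 1980), and their description by locally closed sets (de Brecht and Yamamoto, 2010). The form of weak stability is modeled on the gauge characterization of Baire class one functions by Lee et al. (2001).

### 1.3 Outline

Section 2 recalls the finite theory. Section 3 gives a universally consistent estimator of the hull of the noisy posteriors. Section 4 states the assumptions and the main theorems, and Section 5 discusses examples and limitations. All proofs are in the supplemental material.

## 2 Label Noise with Finitely Many Classes

Blanchard and Scott (2014) observe a sample from each of $\tilde P_i=\sum_j\pi_{ij}P_j$, $i=1,\dots,L$, and make two assumptions.

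- *Joint irreducibility:* $\sum_i\gamma_iP_i$ can be a distribution only if all $\gamma_i\ge0$.
- *Recoverability:* each row $\boldsymbol\pi_\ell$ is a convex combination of the unit vector $\boldsymbol e_\ell$ and the other rows, with positive weight on $\boldsymbol e_\ell$.

Their Theorem 1 gives a rule whose minmax error $\max_iP_i(f(X)\neq i)$ converges in probability to the optimum.

To express this in the form (1), let $\tilde Y$ be uniform and let $Y$ have law $\boldsymbol\pi_i$ given $\tilde Y=i$. Then $\pi_{ij}=T_{ji}\Pr(Y=j)/\Pr(\tilde Y=i)$, and recoverability becomes

$$T=D+TB,\tag{2}$$

where $D$ is diagonal with positive diagonal entries, and $B$ is nonnegative with zero diagonal. We take (2) as the definition of a recoverable matrix on any countable label set.

## 3 Hull Estimation

Let $(\mathcal X,\mathcal C)$ be the feature space. We assume that $\mathcal C$ is countably generated, as is the Borel $\sigma$-field of any separable metric space. For the impossibility results we also assume that $\mathcal C$ is infinite. Fix increasingly fine partitions $\mathcal A_n$ that generate $\mathcal C$, with $|\mathcal A_n|\le n^{1/12}$. In particular, $\mathcal A_1=\{\mathcal X\}$.

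Let $\mathcal P$ be the space of distributions on $\mathcal Y$, with the weak topology. We use two metrics for this topology:

$$\rho(\xi,\xi')=\sup_{|h|\le1,\ \mathrm{Lip}(h)\le1}|\xi h-\xi'h|,\qquad \|\xi-\xi'\|=\sum_{i\ge1}2^{-i}|\xi g_i-\xi'g_i|.$$

Here $\xi h=\int h\,d\xi$, and $g_i:\mathcal Y\to[0,1]$ is a fixed convergence-determining sequence of continuous functions. Countable labels are numbered $1,2,\dots$ and placed at mutual distance 2, and we then take $g_i=\mathbf 1_{\{i\}}$. In that case $\rho$ is the $\ell^1$ distance.

The second metric embeds $\mathcal P$ affinely and isometrically in the compact set $\prod_i[0,2^{-i}]\subset\ell^1$. For $K,K'\subset\mathcal P$, define the *excess* and the Hausdorff distance by

$$e(K,K')=\sup_{Q\in K}\inf_{Q'\in K'}\|Q-Q'\|,\qquad d_H(K,K')=\max\{e(K,K'),e(K',K)\}.$$

When $P_X(C)>0$, let $\eta_C$ and $Q_C$ be the laws of $Y$ and $\tilde Y$ given $X\in C$. The set to be estimated is

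$$K^*=\operatorname{conv}\{Q_C:P_X(C)>0\}.$$

Write $\widehat P_X$ and $\widehat Q_C$ for the empirical versions, with $\widehat Q_C$ arbitrary if $C$ contains no data. Call a cell $C\in\mathcal A_n$ *heavy* if $\widehat P_X(C)\ge n^{-1/6}$. At least one cell is heavy. Set

$$\widehat K_n=\operatorname{conv}\{\widehat Q_C:C\text{ heavy}\}.$$

Let $\widehat Q_n(x)=\widehat Q_C$ on each heavy cell $C$. On the other cells, use the value from the first heavy cell.

**Proposition 1.** *Let $\epsilon_n=3n^{-1/6}$. For every law of $(X,\tilde Y)$, the following hold almost surely.*

*(a) Eventually $e(\widehat K_n,K^*)\le\epsilon_n$. For each $C\in\bigcup_m\mathcal A_m$ of positive mass, eventually $\|\widehat Q_C-Q_C\|\le\epsilon_n$.*

*(b) $\int\|\widehat Q_n(x)-Q(x)\|\,dP_X\to0$ and $\sum_{C\in\mathcal A_n}|\widehat P_X(C)-P_X(C)|\to0$.*

*(c) $e(K^*,\widehat K_n)\to0$.*

The positive results below use the data only through this proposition. It also holds for the $L$ separate, possibly mutually dependent, samples of Section 2, with $n$ the smallest sample size.

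## 4 Label Noise with General Labels

### 4.1 Assumptions

All kernels are assumed continuous as maps $\mathcal Y\to\mathcal P$, which is automatic for countable labels. The *hull* of $T$ is $K_T=\{\xi T:\xi\in\mathcal P\}$. We first extend joint irreducibility to general labels.

**Lemma 1.** *For a law of $(X,Y)$, statements (a) and (b) are equivalent.*

*(a) If $\gamma$ is bounded and continuous, and $\mathbb E[\gamma(Y)\mathbf 1_{\{X\in C\}}]\ge0$ for all $C\in\mathcal C$, then $\gamma\ge0$.*

*(b) $\sup_C\eta_C(V)=1$ for every nonempty open $V\subset\mathcal Y$.*

*When they hold, $d_H(K^*,K_T)=0$.*

**Definition 1.** A law satisfying these conditions is *jointly irreducible*.

For finitely many classes with positive priors, this is the notion of Section 2. No feature value is required to determine its label exactly.

**Definition 2.** A kernel $T$ is *injective* if the map $\xi\mapsto\xi T$ is injective on $\mathcal P$. It is *invertible* if, in addition, the inverse map is continuous on $K_T$.

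For finite labels, both terms mean that the matrix is nonsingular.

The noise condition compares competing explanations of a noisy posterior. For $s=(T,\eta)$ and $s'=(T',\eta')$ in $\mathcal T\times\mathcal P$, put

$$\Delta(s,s')=\max\{e(K_T,K_{T'}),\ \|\eta T-\eta'T'\|\}.$$

This quantity satisfies the triangle inequality but is not symmetric. It is small when $s'$ nearly accounts for everything that can be observed under $s$.

**Definition 3.** The family $\mathcal T$ is *stable* if, for all $s=(T,\eta)$ and $s_n=(T_n,\eta_n)$ in $\mathcal T\times\mathcal P$,

$$\Delta(s,s_n)\to0\ \text{ and }\ \Delta(s_n,s)\to0\quad\Longrightarrow\quad\eta_n\to\eta .$$

It is *weakly stable* if for every $\varepsilon>0$ there is a function $\tau_\varepsilon:\mathcal T\times\mathcal P\to(0,\infty)$ such that

$$\Delta(s,s')<\tau_\varepsilon(s)\ \text{ and }\ \Delta(s',s)<\tau_\varepsilon(s')\quad\Longrightarrow\quad\rho(\eta,\eta')\le\varepsilon.\tag{3}$$

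Both properties depend on the noise family alone. Stability implies weak stability. To see this, choose $\tau_\varepsilon(s)$ so that $\rho(\eta,\eta')\le\varepsilon$ whenever both discrepancies are below $\tau_\varepsilon(s)$. In (3), apply this at whichever of $s,s'$ has the larger tolerance.

**Proposition 2.** *Each of the following families consists of invertible kernels and is stable.*

*(a) For countable $\mathcal Y$: all injective $T$ with $T_{jj}>T_{ji}$ whenever $i\ne j$.*

*(b) For countable $\mathcal Y$: all injective $T$ with $\sup_{i\ne j}T_{ij}<T_{jj}$ and $T_{jj}\ge c_j$ for every $j$. Here the $c_j\in[0,1]$ are fixed, with $\liminf_jc_j>0$ if $\mathcal Y$ is infinite. This family contains every recoverable $T$ with $T_{jj}\ge c_j$ for all $j$.*

*(c) For $\mathcal Y=\mathbb R^d$: all injective $T$ such that $y$ is the unique coordinatewise median of $T(y)$, and $T(y)((-\infty,z])$ is nonincreasing in each coordinate of $y$, for every $z$.*

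*(d) The family in (c), with monotonicity replaced by $\rho(T(y),T(y'))\le\omega(|y-y'|)$ for a fixed modulus of continuity $\omega$.*

For finite labels we may take $c_j=0$ in (b), so the recoverable matrices form a stable family. Families (a) and (c) involve no known constants.

### 4.2 Decontamination

**Proposition 3.** *Let $\mathcal T$ consist of invertible kernels. Suppose that either (i) $\mathcal T$ is stable, or (ii) $\mathcal Y$ is countable and $\mathcal T$ is weakly stable. Then there is an estimator $\widehat\eta_n$, constant on the cells of $\mathcal A_n$, such that for every $T\in\mathcal T$ and every jointly irreducible law,*

$$\int\rho(\widehat\eta_n(x),\eta(x))\,dP_X\to0\quad\text{almost surely}.\tag{4}$$

In case (i), the estimator selects a kernel whose hull is close to $\widehat K_n$ and approximately solves (1). In case (ii), it accepts an explanation only after the data have filled out its hull to within that explanation's own tolerance. This recovers $\eta_C$ for each fixed cell. Two further steps recover $T$ and then the posterior.

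### 4.3 Existence of a Consistent Discrimination Rule

For countable labels, say that $\mathcal T$ *admits a consistent rule* if there are classifiers $\widehat f_n$, computed from the noisy data, whose probability of error on the true label converges in probability to the Bayes error. The same rule must work for every $T\in\mathcal T$ and every jointly irreducible law.

**Proposition 4.** *If a family of invertible kernels on a countable label set admits a consistent rule, then it is weakly stable.*

Propositions 3 and 4 lead to the main result.

**Theorem 1.** *Let $\mathcal T$ be a family of invertible kernels. If $\mathcal Y$ is finite or countably infinite, the following are equivalent:*

*(a) $\mathcal T$ admits a consistent rule;*

*(b) $\mathcal T$ is weakly stable;*

*(c) some estimator satisfies (4) for every $T\in\mathcal T$ and every jointly irreducible law.*

*For an arbitrary Polish $\mathcal Y$, stability implies (c).*

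*Under either hypothesis of Proposition 3, the optimal risk is attained in the limit, almost surely, for every bounded loss $\ell(a,y)$ that has countably many actions $a$ and is Lipschitz in $y$ uniformly in $a$. For finite $\mathcal Y$, the same holds for the minmax error.*

On countably generated feature spaces, the existence of a minmax-consistent rule proved by Blanchard and Scott (2014) is the special case of finite recoverable matrices. The next theorem shows how far their noise condition extends. It also shows that monotonicity cannot simply be deleted from Proposition 2(c).

**Theorem 2.** *(a) Let $\mathcal Y=\mathbb N$ and $c_j\in[0,1]$. The family of recoverable matrices with $T_{jj}\ge c_j$ for all $j$ admits a consistent rule if and only if*

$$\liminf_{j\to\infty}c_j>0.$$

*When this fails, there is no consistent rule even for a countable subfamily whose members have at most one nonzero off-diagonal entry, and on which the law of $(X,\tilde Y)$ determines $T$ and $\eta(\cdot)$.*

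*(b) Let $\mathcal Y=\mathbb R$. For the family of all invertible kernels such that $y$ is the unique median of $T(y)$, no estimator satisfies (4) for all jointly irreducible laws, even in probability.*

## 5 Discussion

Two classes already show why the exact condition is asymmetric. Consider symmetric flips at a rate $r$, whose hull is the segment between $r$ and $1-r$.

Suppose first that the permitted rates are $1/4$ and $3/4-1/k$ for $k\ge5$. Their hulls are distinct, so the model is identifiable. Let $s$ have rate $1/4$ and $\eta=(2/3,1/3)$. For large $k$, let $s_k$ explain the same noisy posterior with rate $3/4-1/k$. Then $\Delta(s_k,s)=0$ and $\Delta(s,s_k)\to0$, but $\eta_k\to(1/3,2/3)$. Condition (3) fails, so there is no consistent rule.

Suppose instead that the rates are $1/4$ and $3/4+1/k$ for $k\ge 5$. The hulls converge to the same limit, and stability still fails. However, they now decrease strictly. Give the $k$th kernel a tolerance smaller than the excess of its hull over the next one. The premise of (3) then forces $T=T'$, and (3) holds once all tolerances are small relative to $\varepsilon$. This family admits a consistent rule.

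For infinitely many classes, suppose only that $T_{jj}>1/2$ for every $j$, with no uniform margin. For nonzero $v\in\ell^1$ we have $\|vT\|_1\ge\sum_j|v_j|(2T_{jj}-1)>0$, so Proposition 2(a) applies. The expert-or-guesser model of crowdsourcing in Blanchard and Scott (2014) also extends to an unbounded vocabulary. There $T(j)=(1-\alpha)\delta_j+\alpha H$, with $\alpha$ and $H$ unknown, and Proposition 2(b) applies given any bound $\alpha\le\alpha_0<1$.

For real labels, Proposition 2(c) includes $\tilde Y=g(g^{-1}(Y)+Z)$, where $g$ is an unknown increasing homeomorphism of $\mathbb R$. The independent error $Z$ may have any unknown law with unique median zero and a nonvanishing characteristic function.

Joint irreducibility can hold for a continuum of fully overlapping classes. Let $Y$ have full support, and let $X$ given $Y=y$ be $N((y,y^2),I)$. At $x=r(2y_0,-1)$, the posterior has density proportional to $\exp(-r(y-y_0)^2-(y^2+y^4)/2)$ with respect to the prior. It concentrates at $y_0$ as $r\to\infty$ and is continuous in $x$, so Lemma 1(b) holds.

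Our results concern the existence of consistent rules. They give no rates and no efficient algorithm. Necessity is proved for countable labels, invertible kernels, and the ordinary probability of error. For continuous labels we have a sufficient condition and a counterexample, but no characterization.

# Supplemental Material

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Consider the inequalities

$$\Big|\frac1n\sum_{t=1}^n\mathbf 1_C(X_t)g(\tilde Y_t)-\mathbb E[\mathbf 1_C(X)g(\tilde Y)]\Big|\le n^{-1/3}\tag{S.1}$$

for $C\in\mathcal A_1\cup\dots\cup\mathcal A_n$ and $g\in\{1,g_1,\dots,g_n\}$. By Hoeffding's inequality, the probability that any of them fails is at most $2n^2(n+1)e^{-2n^{1/3}}$. This is summable, so almost surely they all hold for large $n$.

For the design of Section 2, use the first $n$ points of each sample and average the $L$ empirical measures. Applying Hoeffding's inequality to each sample gives the same conclusion.

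**Point (a).** Suppose that (S.1) holds, $n\ge2$, and $\widehat P_X(C)\ge n^{-1/6}$. Then $P_X(C)>0$, and for $i\le n$,

$$|\widehat Q_Cg_i-Q_Cg_i|\le 2n^{-1/3}/\widehat P_X(C)\le2n^{-1/6}.$$

Hence $\|\widehat Q_C-Q_C\|\le2n^{-1/6}+2^{-n}\le\epsilon_n$. This applies to all heavy cells, and eventually to any fixed cell of positive mass. Convexity gives the bound on the excess.

**Point (b).** The sum is at most $n^{1/12-1/3}$. The cells that are not heavy have total $P_X$-mass at most $2n^{-1/12}$. Let $C_n(x)$ be the cell of $\mathcal A_n$ containing $x$. Martingale convergence, applied to each $g_i$, gives

$$\int\|Q_{C_n(x)}-Q(x)\|\,dP_X\to0.\tag{S.2}$$

Together with the bound on heavy cells, this proves (b).

**Point (c).** If $P_X(C)>0$, then $P_X(C)^{-1}\int_C\widehat Q_n\,dP_X$ lies in $\widehat K_n$, and it converges to $Q_C$ by (b). By convexity, the distance to $\widehat K_n$ tends to zero at every point of $K^*$. These distance functions are 1-Lipschitz and $K^*$ is totally bounded, so the convergence is uniform. ∎

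## B Proofs for Section 4

### B.1 Proof of Lemma 1

Assume (b), and suppose $\gamma(y_0)<0$. Let $V=\{\gamma<\gamma(y_0)/2\}$. If $\eta_C(V)$ is close enough to 1, then $\eta_C\gamma<0$. This proves (a).

Conversely, suppose $\sup_C\eta_C(V)=1-t<1$. Choose a continuous $h$ with $0\le h\le\mathbf 1_V$ that takes the value 1. Then $\gamma=1-t-h$ violates (a).

Under (b), every $\delta_y$ is a weak limit of distributions $\eta_C$, so their convex hull is dense in $\mathcal P$. Since $Q_C=\eta_CT$ and $\xi\mapsto\xi T$ is continuous, $K^*$ is a dense subset of $K_T$. ∎

### B.2 Two Lemmas on Sequences of Kernels

**Lemma B.1.** *If $T$ is invertible and $d_H(K_{T_n},K_T)\to0$, then for each $y$ there are labels $y_n$ with $T_n(y_n)\to T(y)$.*

*Proof.* Take closures in the compact subset of $\ell^1$ described in Section 3. We claim that $T(y)$ is an extreme point of $\overline{K_T}$. Suppose it is the midpoint of $u=\lim\xi_kT$ and $u'=\lim\xi_k'T$. Invertibility gives $(\xi_k+\xi'_k)/2\to\delta_y$. Hence both $\xi_k$ and $\xi_k'$ converge to $\delta_y$, and $u=u'=T(y)$.

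Every subsequence has a further subsequence along which the compact sets $\overline{T_n(\mathcal Y)}$ converge in Hausdorff distance to a compact set $\Sigma$. Their closed convex hulls are $\overline{K_{T_n}}$, so the closed convex hull of $\Sigma$ is $\overline{K_T}$. Milman's theorem states that a compact subset of a Banach space contains all extreme points of its closed convex hull. Thus $T(y)\in\Sigma$. It follows that the distance from $T(y)$ to $T_n(\mathcal Y)$ tends to zero along the full sequence. ∎

**Lemma B.2.** *Let $T$ be injective, and suppose that the kernels $T_n$ satisfy:*

**(R)** *Whenever $T_n(y_n)$ converges in $\mathcal P$ along a subsequence, $y_n$ converges along that subsequence to some $y$, and the first limit equals $T(y)$.*

*Then $\eta_nT_n\to\eta T$ implies $\eta_n\to\eta$.*

*Proof.* Let $Y_n\sim\eta_n$ and $t>0$. The convergent sequence $\eta_nT_n$ is tight, so there are compact sets $E_k$ with $(\eta_nT_n)(E_k^c)\le t4^{-k}$ for all $n$ and all $k\ge1$. By Markov's inequality, with probability at least $1-t$ the random distribution $T_n(Y_n)$ lies in

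$$\{Q:Q(E_k^c)\le2^{-k}\text{ for all }k\}.$$

This set is compact by Prokhorov's theorem. Thus the laws of $T_n(Y_n)$ are tight on the Polish space $\mathcal P$.

Given any subsequence, pass to a further one along which these laws converge. By Skorokhod's representation theorem, they are the laws of random elements $R_n$ that converge almost surely to some $R$. Using regular conditional distributions, extend the probability space so that $R_n=T_n(Y_n)$ almost surely, with $Y_n\sim\eta_n$.

By (R), $Y_n$ converges almost surely to some $Y_\infty$, and $R=T(Y_\infty)$. Bounded convergence gives $\mathrm{Law}(Y_\infty)T=\lim\eta_nT_n=\eta T$. By injectivity, $Y_\infty\sim\eta$. Hence $\eta_n\to\eta$ along the further subsequence, and therefore along the full sequence. ∎

### B.3 Proof of Proposition 2

**Step 1: labels do not escape.** In each family, if $T_n(y_n)\to Q\in\mathcal P$, then $(y_n)$ is relatively compact.

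In (a) and (b), the convergence is in $\ell^1$. If $y_n\to\infty$ along a subsequence, the mass of $T_n(y_n)$ at $y_n$ tends to zero along it. In (a), this mass tends to $\max_iQ(i)>0$. In (b), it is at least $c_{y_n}$. Both cases are contradictory. In (c) and (d), the medians of a tight sequence are bounded.

For the constant sequence $T_n=T$, this fact, continuity, and injectivity give (R). By Lemma B.2, every kernel in the four families is invertible.

**Step 2: each label is matched.** Let $T_n,T$ belong to one of the families, with $d_H(K_{T_n},K_T)\to0$. We claim that for each $y$,

$$\text{there are }y_n'\to y\text{ with }T_n(y'_n)\to T(y).\tag{S.3}$$

In (a), (c), and (d), take $y_n'$ from Lemma B.1. This sequence is relatively compact by Step 1. In (a), each of its limit points is a mode of $T(y)$. In (c) and (d), each is a coordinatewise median of $T(y)$, by the portmanteau theorem. Uniqueness of the mode or median gives $y_n'\to y$.

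In (b), the largest mass at $j$ of a member of $K_{T_n}$ is $(T_n)_{jj}$, and likewise for $T$. Hence $(T_n)_{jj}\to T_{jj}$. Choose $\xi_n$ with $\|\xi_nT-T_n(j)\|\to0$. Then $(\xi_nT)(j)\to T_{jj}$, and $\sup_{i\ne j}T_{ij}<T_{jj}$ forces $\xi_n\to\delta_j$. Thus $T_n(j)\to T(j)$.

**Step 3: property (R).** Suppose $T_n(y_n)\to Q$ along a subsequence. By Step 1 and injectivity, it suffices to show that $Q=T(y)$ whenever $y_n\to y$ along a further subsequence.

For countable labels, this is immediate from (S.3). In (d), it follows from (S.3) and the common modulus of continuity. In (c), take $a<y<b$ in every coordinate, and apply (S.3) at $a$ and $b$. Eventually $a'_n<y_n<b'_n$. By monotonicity and passage to the limit, the distribution function of $Q$ lies between those of $T(b)$ and $T(a)$. Letting $a,b\to y$ gives $Q=T(y)$.

Lemma B.2 now proves stability.

**Step 4: recoverable matrices belong to (b).** Let $T$ satisfy (2) and $T_{jj}\ge c_j$. Every $T_{jj}$ is positive, so $c:=\inf_jT_{jj}>0$.

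If $v\in\ell^1$ and $vT=0$, then $vD=vT-(vT)B=0$. The exchange of sums is justified by $0\le TB\le T$. Thus $T$ is injective.

Iterating (2) gives

$$T=D(I+B+\dots+B^{k-1})+TB^k.$$

Therefore $G=\sum_{k\ge0}B^k$ has finite entries, and $B^k\to0$ entrywise. Also, $TB^k\le T$ implies $(B^k)_{j\ell}\le1/c$. Dominated convergence gives $TB^k\to0$ entrywise, so $T=DG$.

We now use the classical first-visit decomposition of potential theory; see Dellacherie et al. (2014). The entry $G_{i\ell}$ is the total weight of all paths from $i$ to $\ell$, where a path's weight is the product of its entries of $B$. For $i\neq j$, let $F_{ij}$ be the total weight of the paths from $i$ that end on first reaching $j$. Then

$$G_{ij}=F_{ij}G_{jj},\qquad G_{i\ell}\ge F_{ij}G_{j\ell}+\mathbf 1_{\{\ell=i\}},$$

where the last term counts the empty path. Consequently,

$$T_{i\ell}\ge\frac{T_{ij}}{T_{jj}}\,T_{j\ell}+D_{ii}\mathbf 1_{\{\ell=i\}}.$$

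Summing over all $\ell$ gives $T_{ij}<T_{jj}$. Summing over $\ell\neq i$ gives $(T_{ij}/T_{jj})(1-T_{ji})\le1-c$. For infinite $\mathcal Y$, we have $T_{ji}\to0$ as $i\to\infty$, so $\limsup_iT_{ij}/T_{jj}\le1-c$. In all cases, $\sup_{i\ne j}T_{ij}<T_{jj}$. ∎

### B.4 Proof of Proposition 3

We work on the event of Proposition 1. By Lemma 1, we may replace $K^*$ there by $K_T$.

**Case (i).** The hulls form a totally bounded family under $d_H$. Fix a countable subfamily of $\mathcal T$ whose hulls are dense among them, and a countable dense subset of $\mathcal P$.

Let $\widehat T_n$ be the first member of the subfamily that minimizes $d_H(K_{\widehat T_n},\widehat K_n)$ to within $1/n$. Let $\widehat\eta_n(x)$ be the first member $\xi$ of the dense subset that minimizes $\|\xi\widehat T_n-\widehat Q_n(x)\|$ to within $1/n$. These choices are measurable. We have

$$d_H(K_{\widehat T_n},K_T)\le2d_H(\widehat K_n,K_T)+1/n\to0.$$

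Since $\widehat Q_n(x)\in\widehat K_n$, we also have $\sup_x\|\widehat\eta_n(x)\widehat T_n-\widehat Q_n(x)\|\to0$.

Every subsequence has a further subsequence along which $\widehat Q_n(x)\to\eta(x)T$ for almost every $x$. At each such $x$, stability gives $\widehat\eta_n(x)\to\eta(x)$. Bounded convergence yields (4).

**Case (ii).** All choices below depend only on the observed labels and the cells containing the observed features. These data take countably many values, so the choices are measurable.

*Step 1: a fixed cell.* For $C\in\bigcup_{m\le n}\mathcal A_m$, let $o_n=(\widehat K_n,\widehat Q_C)$. Extend $\Delta$ to such pairs by representing $(T,\eta)$ as $(K_T,\eta T)$. Call $s'\in\mathcal T\times\mathcal P$ *$r$-admissible* if

$$\Delta(o_n,s')\le\epsilon_n\quad\text{and}\quad\Delta(s',o_n)+\epsilon_n<\min_{1\le k\le r}\tau_{1/k}(s').$$

Choose $s_n$ admissible for the largest possible integer $r\le n$, and let $\widehat\eta_C$ be its second component. If nothing is admissible, choose arbitrarily.

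Fix $C$ of positive mass, and let $s=(T,\eta_C)$. Eventually $\Delta(o_n,s)\le\epsilon_n$, and $\Delta(s,o_n)\to0$. For each fixed $r$, the pair $s$ is therefore eventually $r$-admissible, and then so is $s_n$. The triangle inequality gives

$$\Delta(s,s_n)\le\Delta(s,o_n)+\epsilon_n<\tau_{1/r}(s),\qquad\Delta(s_n,s)\le\Delta(s_n,o_n)+\epsilon_n<\tau_{1/r}(s_n).$$

By (3), $\rho(\widehat\eta_C,\eta_C)\le1/r$ eventually. Hence $\widehat\eta_C\to\eta_C$ in $\ell^1$. In particular, $\widehat p:=\widehat\eta_{\mathcal X}$ converges to the law $p$ of $Y$.

*Step 2: the matrix.* Among all stochastic matrices $S$, let $\widehat T_n$ minimize

$$\sum_{m\le n}2^{-m}\sum_{C\in\mathcal A_m}\widehat P_X(C)\,\|\widehat\eta_CS-\widehat Q_C\|$$

to within $1/n$. At $S=T$, this criterion tends to zero by dominated convergence. Since $\|\xi S-\xi'S\|\le\rho(\xi,\xi')$ for every $S$, it follows that $\|\eta_C\widehat T_n-\eta_CT\|\to0$ for every cell of positive mass. Thus

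$$\limsup_n\|\widehat T_n(j)-T(j)\|\le2\rho(\eta_C,\delta_j).$$

By joint irreducibility, $\eta(x)(j)$ has essential supremum 1. Martingale convergence then provides cells for which the right side is arbitrarily small. Hence $\widehat T_n(j)\to T(j)$ for every $j$.

*Step 3: the posterior.* Among functions $\xi:\mathcal X\to\mathcal P$ that are constant on the cells of $\mathcal A_n$, let $\widehat\eta_n$ minimize

$$\int\|\xi(x)\widehat T_n-\widehat Q_n(x)\|\,d\widehat P_X+\rho\Big(\int\xi\,d\widehat P_X,\ \widehat p\Big)\tag{S.4}$$

to within $1/n$. By Proposition 1(b), replacing $\widehat P_X$ by $P_X$ changes (S.4) by $o(1)$, uniformly in $\xi$. With $\bar\xi=\int\xi\,dP_X$, we also have

$$\int\|\xi(x)\widehat T_n-\xi(x)T\|\,dP_X\le\rho(\bar\xi,p)+\sum_jp(j)\,\|\widehat T_n(j)-T(j)\|.\tag{S.5}$$

The last sum tends to zero by Step 2.

The candidate $\xi(x)=\eta_{C_n(x)}$ has $\bar\xi=p$. By (S.2), (S.5), and Proposition 1(b), its value in (S.4) tends to zero. The value at $\widehat\eta_n$ therefore tends to zero as well. The second term of (S.4) gives $\int\widehat\eta_n\,dP_X\to p$. The first term and (S.5) then give

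$$\int\|\widehat\eta_n(x)T-\eta(x)T\|\,dP_X\to0.$$

Pass to almost everywhere convergent subsequences, and use invertibility and bounded convergence. This proves (4). ∎

### B.5 Proof of Proposition 4

Let $\widehat f_n$ be a consistent rule, and fix $\varepsilon>0$.

**Step 1: a family of problems.** Let $\Lambda$ be the countable set of finitely supported rational probability vectors on $\{0,1,2,\dots\}$. Choose points $x_\lambda$, $\lambda\in\Lambda$, in disjoint measurable sets. Let $X$ take these values with fixed positive probabilities.

For $\boldsymbol Q=(Q_0,Q_1,\dots)$ in the product space $\Omega=\mathcal P\times\mathcal P\times\cdots$, let $\tilde Y$ have law $\sum_i\lambda_iQ_i$ given $X=x_\lambda$. The resulting law is continuous in $\boldsymbol Q$ in total variation. Hence the probability $\mathbb P_{\boldsymbol Q}$ of any event concerning $n$ observations is continuous in $\boldsymbol Q$.

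For $s=(T,\eta)$, set

$$\Phi(s)=\{\eta T\}\times K_T\times K_T\times\cdots.$$

For $\boldsymbol Q\in\Phi(s)$, write $Q_i=\zeta_iT$, so that $\zeta_0=\eta$. The data are then generated by the kernel $T$, with clean posterior $\sum_i\lambda_i\zeta_i$ at $x_\lambda$.

By invertibility, $\Phi(s)$ is homeomorphic to a countable power of $\mathcal P$, so Baire's theorem applies to it. The points for which $\{\zeta_i\}$ is dense in $\mathcal P$ form a dense $G_\delta$ subset $\Phi^\circ(s)$. At these points the law of $(X,Y)$ is jointly irreducible.

A *list* is a finite set $M\subset\Lambda\times\mathcal Y$. Say that $M$ *holds* at $\boldsymbol Q\in\Phi(s)$ if, for every $(\lambda,j)\in M$, the label $j$ is a mode of $\sum_i\lambda_i\zeta_i$. Say that it holds *strictly* if all these modes are unique. Define the closed sets

$$F_{M,N}=\Big\{\boldsymbol Q\in\Omega:\ \mathbb P_{\boldsymbol Q}\big(\widehat f_n(x_\lambda)=j\text{ for all }(\lambda,j)\in M\big)\ge\tfrac12\ \text{ for all }n\ge N\Big\}.$$

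At a point of $\Phi^\circ(s)$, consistency has two consequences. If $M$ holds strictly, the point lies in some $F_{M,N}$. If the point lies in some $F_{M,N}$, then $M$ holds.

For open $W\subset\Omega$, let $[W]=\{s:W\cap\Phi(s)\ne\emptyset\}$. A basic neighborhood in $\Omega$ constrains only finitely many coordinates. Therefore:

$$\text{if }s\in[W],\text{ then }s'\in[W]\text{ whenever }\Delta(s,s')\text{ is small enough.}\tag{S.6}$$

Put $A(W,M,N)=[W]\setminus[W\setminus F_{M,N}]$. If $s'$ belongs to this set, then $W\cap\Phi(s')\subset F_{M,N}$. So $M$ holds on $W\cap\Phi^\circ(s')$. By density and continuity, it holds on all of $W\cap\Phi(s')$.

**Step 2: finitely many decisions determine the posterior.** We claim that for each $s=(T,\eta)$ there are a set $W$ from a fixed countable base of $\Omega$, a list $M$, an integer $N$, and a rational $r>0$, such that $s\in A(W,M,N)$ and

$$s'\in A(W,M,N),\quad\max\{\Delta(s,s'),\Delta(s',s)\}<r\quad\Longrightarrow\quad\rho(\eta,\eta')\le\varepsilon.\tag{S.7}$$

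Choose a finite $J\subset\mathcal Y$ and $t\in(0,1/20)$ with

$$2\eta(J^c)+70t|J|\le\varepsilon,$$

such that either $J=\mathcal Y$ or $J$ contains a label of $\eta$-mass at most $t$. For infinite $\mathcal Y$, this is done by choosing a finite set of large mass, then $t$, and then one additional label.

For distinct $i,j\in J$, choose a rational $a_{ij}$ with

$$17t<a_{ij}-3+\eta(j)-\eta(i)<18t.\tag{S.8}$$

Note that $2<a_{ij}<5$. Let $M$ consist of the following pairs:

- $(\boldsymbol e_j,j)$, for $j\in J$;
- $(\lambda,j)$ with $\lambda$ proportional to $\boldsymbol e_0+a_{ij}\boldsymbol e_j+3\boldsymbol e_i$, for distinct $i,j\in J$.

If $\zeta_i(i),\zeta_j(j)\ge1-t$, then each coordinate of $a_{ij}\zeta_j+3\zeta_i$ is within $8t$ of the corresponding coordinate of $a_{ij}\delta_j+3\delta_i$. In $\eta+a_{ij}\zeta_j+3\zeta_i$, coordinate $j$ then exceeds coordinate $i$, by (S.8). It also exceeds $2-8t$, while the coordinates other than $i,j$ are at most $1+8t$. Hence $M$ holds strictly on the nonempty relatively open set

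$$V=\{\boldsymbol Q\in\Phi(s):\zeta_j(j)>1-t\text{ for all }j\in J\}.$$

The closed sets $F_{M,N}$, $N\ge1$, cover $V\cap\Phi^\circ(s)$. By Baire's theorem, there are $N$ and a basic open set $W$ with

$$\emptyset\ne W\cap\Phi(s)\subset V\cap F_{M,N}.$$

Thus $s\in A(W,M,N)$.

To obtain $r$, consider any sequence $s_m=(T_m,\eta_m)$ in $A(W,M,N)$ with $\Delta(s,s_m)\to0$ and $\Delta(s_m,s)\to0$. It suffices to show that $\rho(\eta,\eta_m)\le\varepsilon$ eventually.

Fix $\boldsymbol Q\in W\cap\Phi(s)$. For $j\in J$, write $\zeta_j=(1-t)\delta_j+t\xi_j$ with $\xi_j\in\mathcal P$. Lemma B.1 gives labels $y_{j,m}$ with $T_m(y_{j,m})\to T(j)$. Convergence of the hulls gives $\xi_{j,m}$ with $\xi_{j,m}T_m\to\xi_jT$. Set

$$\zeta_{0,m}=\eta_m,\qquad\zeta_{j,m}=(1-t)\delta_{y_{j,m}}+t\xi_{j,m}\quad(j\in J).$$

For every other index $i$, choose $\zeta_{i,m}$ with $\zeta_{i,m}T_m\to Q_i$. The points $(\zeta_{i,m}T_m)_{i\ge0}\in\Phi(s_m)$ converge to $\boldsymbol Q$. Eventually they lie in $W$, so $M$ holds at them.

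The pairs $(\boldsymbol e_j,j)$ now force $y_{j,m}=j$. The other pairs give $\eta_m(j)-\eta_m(i)+a_{ij}-3+16t\ge0$. By (S.8),

$$\eta_m(j)-\eta(j)\ge\eta_m(i)-\eta(i)-34t\qquad(i,j\in J).$$

By the choice of $J$, some $i\in J$ has $\eta_m(i)-\eta(i)\ge-t$. Hence $\eta_m(j)\ge\eta(j)-35t$ for all $j\in J$, and

$$\rho(\eta,\eta_m)=2\sum_j(\eta(j)-\eta_m(j))_+\le2\eta(J^c)+70t|J|\le\varepsilon.$$

This proves (S.7).

**Step 3: the tolerances.** Enumerate all possible quadruples as $(W_k,M_k,N_k,r_k)$, and write $F_k=F_{M_k,N_k}$. Let $k(s)$ index a quadruple supplied for $s$ by Step 2.

By (S.6), we can choose $0<\tau_\varepsilon(s)\le\min_{k\le k(s)}r_k$ with the following property. If $\Delta(s,s')<\tau_\varepsilon(s)$, then each of the sets $[W_k]$ and $[W_k\setminus F_k]$, $k\le k(s)$, that contains $s$ also contains $s'$.

Suppose that $s,s'$ satisfy the premise of (3). By symmetry, assume $k:=k(s)\le k(s')$. Since $s\in[W_k]$, we have $s'\in[W_k]$. If $s'$ belonged to $[W_k\setminus F_k]$, the choice of $\tau_\varepsilon(s')$ would place $s$ there too, which is false. So $s'\in A(W_k,M_k,N_k)$. Both discrepancies are below $r_k$, and (S.7) gives $\rho(\eta,\eta')\le\varepsilon$. ∎

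### B.6 Proof of Theorem 1

Proposition 4 gives (a)⇒(b). Proposition 3 gives (b)⇒(c) and the statement for Polish labels.

Rescale a given loss so that $|\ell|\le1$ and each $\ell(a,\cdot)$ is 1-Lipschitz. Let $\widehat f_n(x)$ be the first action that minimizes $\int\ell(a,y)\,\widehat\eta_n(x)(dy)$ to within $1/n$. Its excess risk is at most

$$2\int\rho(\widehat\eta_n(x),\eta(x))\,dP_X+1/n.$$

This proves the statement about losses. The zero-one loss gives (c)⇒(a).

For finite $\mathcal Y$, joint irreducibility implies that all class priors are positive. The error on class $j$ is

$$R_j(f)=\frac{\int\mathbf 1_{\{f(x)\ne j\}}\,\eta(x)(j)\,dP_X}{\int\eta(x)(j)\,dP_X}.$$

Define $\widehat R_j$ by substituting $\widehat P_X$ and the estimator of Proposition 3, with $0/0=0$. Let $\mathcal F_n$ be the finite set of classifiers that are constant on the cells of $\mathcal A_n$. By (4) and Proposition 1(b),

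$$\max_j\max_{f\in\mathcal F_n}|\widehat R_j(f)-R_j(f)|\to0\quad\text{almost surely}.$$

The partitions generate $\mathcal C$, so every classifier is a limit in $P_X$-measure of members of $\mathcal F_n$. Hence $\min_{f\in\mathcal F_n}\max_jR_j(f)$ converges to the minmax error. A minimizer of $\max_j\widehat R_j$ over $\mathcal F_n$ is therefore consistent almost surely. ∎

### B.7 Proof of Theorem 2

Sufficiency in (a) follows from Proposition 2(b) and Theorem 1. One construction gives both impossibility statements.

**The kernels.** Put $u_k=4^{-k}$ for $k\ge1$. We choose disjoint open sets $U_k$, points $y_k\in U_k$, and a distribution $H$ with $H(\bigcup_kU_k)=0$.

- In (a), since $\liminf_jc_j=0$, there are distinct labels $y_k>1$ with $c_{y_k}\le u_k/(1+u_k)$. Take $U_k=\{y_k\}$ and $H=\delta_1$.
- In (b), take disjoint open intervals $U_k\subset(-\frac12,\frac12)$, any $y_k\in U_k$, and $H=\frac12(\delta_{-1}+\delta_1)$.

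Let $b_k$ be a continuous function that vanishes outside $U_k$, with $0\le b_k\le b_k(y_k)=1/(1+u_k)$. Define

$$T^k(y)=(1-b_k(y))\,\delta_y+b_k(y)H.$$

Consider the family consisting of the identity and the kernels $T^k$. Each $T^k$ is injective. Indeed, if a signed measure $v$ satisfies $vT^k=0$, restriction to $U_k$ shows that $v$ vanishes there, and then $v=vT^k=0$.

In (a), $T^k$ has one nonzero off-diagonal entry and obeys the diagonal bounds. It satisfies (2), since its first column is $\boldsymbol e_1$ plus a positive multiple of column $y_k$, and every other column is a positive multiple of the corresponding unit vector. The closed hulls in the family are distinct, because only that of $T^k$ omits $\delta_{y_k}$. Lemma 1 and injectivity therefore give identifiability.

In (b), $y$ is the unique median of $T^k(y)$, because $b_k<1$. The kernel is invertible by Step 1 of Section B.3, which uses only continuity, injectivity, and the median property.

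**The observed laws.** Let $E$ be a countable dense subset of $\mathcal Y$, with summable positive weights $\alpha_y$. Choose feature points $x_*$ and $x_y,x'_y$, $y\in E$, in disjoint measurable sets. For $w\in[0,1]^{\mathbb N}$, let $\mu_w$ be the normalization of the following measure for $(X,\tilde Y)$.

| Feature | Measure of the noisy label |
|---|---|
| $x_*$ | $H+\sum_ku_k\delta_{y_k}$ |
| $x_y$, for $y\in E\setminus\bigcup_kU_k$ | $\alpha_y\delta_y$ |
| $x_y$, for $y\in E\cap U_k$ | $w_k\alpha_y\delta_y$ |
| $x'_y$, for $y\in E\cap U_k$ | $\alpha_yT^k(y)$ |

The map $w\mapsto\mu_w$ is continuous in total variation.

If all $w_k>0$, then $\mu_w$ arises from a jointly irreducible law with no label noise. The clean posterior at $x_*$ gives mass $3/4$ to the support of $H$.

If $w_k=0$ and all other coordinates are positive, then $\mu_w$ arises from the kernel $T^k$. Take the clean measure at $x_*$ to be

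$$(1+u_k)\delta_{y_k}+\sum_{l\ne k}u_l\delta_{y_l},$$

and take it to be $\alpha_y\delta_y$ at $x'_y$ for $y\in E\cap U_k$. All other measures in the table vanish on $U_k$, so they are fixed by $T^k$ and serve as their own clean measures. Every $y\in E$ has a feature point of positive mass with posterior $\delta_y$, so this law is jointly irreducible. Its posterior at $x_*$ is carried by the points $y_l$.

**The contradiction.** Suppose a consistent procedure exists. In (a), let $h_n(w)$ be the probability under $\mu_w$ that $\widehat f_n(x_*)=1$. In (b), let it be the probability that $\widehat\eta_n(x_*)$ gives mass more than $1/2$ to $\{|y|>3/4\}$. Each $h_n$ is continuous.

Consistency gives $h_n(w)\to1$ on the dense $G_\delta$ set where all coordinates of $w$ are positive. By Baire's theorem, there is an $N$ for which the closed set

$$\{w:h_n(w)\ge\tfrac12\text{ for all }n\ge N\}$$

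has nonempty interior. Every nonempty open subset of $[0,1]^{\mathbb N}$ contains a point with exactly one zero coordinate. At such a point, consistency gives $h_n(w)\to0$, a contradiction. ∎
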